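# Prox-Skipping as Centered Noise: A Short Convergence Proof for Distributed Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Local training methods for distributed variational inequality problems (VIPs) save communication by skipping a proximal step at random. Zhang, Choudhury, Stich and Loizou analyzed these methods in one general theorem on ProxSkip-VIP. We give a simpler proof of that theorem, with the same Lyapunov function and the same constants. Our approach writes both branches of the algorithm as one implicit equation, in which the coin flip appears as centered noise. We square this equation and take one expectation. This removes the one-step ProxSkip lemma and the cross-term calculation behind it. Finally, we recover the iteration and communication complexities of the deterministic, stochastic and variance-reduced variants.

## 1 Introduction

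In federated learning (FL), exchanging information is often more expensive than computing, so clients take several local steps between communication rounds. Minimization, minimax optimization and multi-player games in this setting all lead to the unconstrained distributed VIP

$$
\text{find } z^*\in\mathbb R^{d'}\quad\text{such that}\quad \frac1n\sum_{i=1}^n f_i(z^*)=0, \tag{1}
$$

where client $i$ holds the operator $f_i:\mathbb R^{d'}\to\mathbb R^{d'}$.

For minimization, Mishchenko et al. (2022) proved that their ProxSkip method reduces communication without any similarity assumption on the data. Zhang et al. (2024) extended it to VIPs and to a broad class of stochastic estimators. All their complexity bounds follow from the main theorem in their Section 3.1.

Their proof follows that of the one-step lemma of Mishchenko et al. (2022, Lemma 3.4). It evaluates a Lyapunov function on each branch, brings the proximal branch into the form required by firm nonexpansiveness, and averages. Expanding the average creates a cross term between the iterate and the control variate. A change of variables and a second expansion then cancel it. In this work, we show that this calculation can be avoided.

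### 1.1 Main Contributions

- **One equation for both branches.** We view ProxSkip-VIP as proximal stochastic gradient descent-ascent (SGDA) with a randomly weighted regularizer and one extra centered noise term.
- **A short proof at full strength.** Appendix B.1 proves the theorem from the assumptions and the optimality condition of the proximal step, with no auxiliary lemma. The technique of squaring an implicit equation comes from the analysis of Point-SAGA (Defazio, 2016; Condat & Richtárik, 2024). Table 1 shows what it replaces here.
- **An explanation of the rate.** The contraction factor $1-p^2$ is the variance $p(1-p)$ of the coin plus the probability $1-p$ of skipping.

**Table 1:** Comparison of the two proofs.

| Task | Zhang et al. (2024), following Mishchenko et al. (2022) | This work |
|---|---|---|
| The two branches | Lyapunov function computed on each, then averaged | One equation |
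| The regularizer | Fixed-point lemma, rewriting through proximal residuals, firm nonexpansiveness | Two defining inequalities, chained |
| Coupling of iterate and control variate | Two expansions and a change of variables | Vanishes because the noise is centered |
| Expectations per step | Over the coin, then over the estimator | One |
| The estimator | Standard SGDA bound | The same |

## 2 Technical Preliminaries

### 2.1 Regularized VIP and Proximal Operator

Let $F:\mathbb R^d\to\mathbb R^d$, and let $R:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. The regularized VIP asks for $x^*\in\operatorname{dom}R$ such that

$$
R(x^*)-R(x)\le\langle F(x^*),x-x^*\rangle\qquad\forall x\in\mathbb R^d. \tag{2}
$$

Section 4 recalls how (1) takes this form.

For $\alpha>0$, the point $y=\operatorname{prox}_{\alpha R}(v)$ minimizes $R(\cdot)+\frac1{2\alpha}\|\cdot-v\|^2$. Its optimality condition is

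$$
\left\langle \frac{y-v}{\alpha},\,y-x\right\rangle\le R(x)-R(y)\qquad\forall x\in\mathbb R^d. \tag{3}
$$

To obtain it, compare the objective at $y$ and at $y+s(x-y)$, use convexity of $R$, divide by $s$, and let $s\downarrow0$.

### 2.2 Main Assumptions

**Assumption 2.1 (Quasi-strong monotonicity).** Problem (2) has a solution $x^*$, and there is $\mu>0$ such that

$$
G(x)\triangleq\langle F(x)-F(x^*),x-x^*\rangle\ge\mu\|x-x^*\|^2\qquad\forall x\in\mathbb R^d.
$$

At iteration $t$, the algorithm draws an estimator $g_t$ of $F(x_t)$. We write $\mathbb E_t$ for the expectation conditional on the history before that iteration. The next assumption is due to Beznosikov et al. (2023), who adapted it from Gorbunov et al. (2020).

**Assumption 2.2 (Estimator).** There are constants $A,B,C,D_1,D_2\ge0$ and $\rho\in(0,1]$, and random variables $\sigma_t\ge0$ determined by the history before iteration $t$, such that for all $t\ge0$,

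$$
\begin{aligned}
\mathbb E_t[g_t]&=F(x_t),\\
\mathbb E_t\|g_t-F(x^*)\|^2&\le 2A\,G(x_t)+B\sigma_t^2+D_1,\\
\mathbb E_t[\sigma_{t+1}^2]&\le 2C\,G(x_t)+(1-\rho)\sigma_t^2+D_2.
\end{aligned}
$$

## 3 General Framework: Prox-Skipping as Centered Noise

We study the method of Zhang et al. (2024) without modification.

> **Algorithm 1: ProxSkip-VIP**
>
> **Input:** $x_0,h_0\in\mathbb R^d$, step-size $\gamma>0$, probability $p\in(0,1]$.
>
> For $t=0,1,\dots$:
>
> 1. Draw $g_t$ and set $\widehat x_{t+1}=x_t-\gamma(g_t-h_t)$.
> 2. Draw $\theta_t\sim\operatorname{Bernoulli}(p)$, independently of the history and $g_t$.
> 3. If $\theta_t=1$, set $x_{t+1}=\operatorname{prox}_{\frac\gamma pR}\big(\widehat x_{t+1}-\frac\gamma ph_t\big)$. Otherwise set $x_{t+1}=\widehat x_{t+1}$.
> 4. Set $h_{t+1}=h_t+\frac p\gamma(x_{t+1}-\widehat x_{t+1})$.

With the convention $0\cdot R\equiv0$, both cases of line 3 read

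$$
x_{t+1}=\operatorname{prox}_{\gamma\frac{\theta_t}{p}R}\left(x_t-\gamma g_t+(p-\theta_t)\frac\gamma p h_t\right). \tag{4}
$$

This is a proximal SGDA step in which the weight $\theta_t/p$ has mean one and the term containing $h_t$ has mean zero. The control variate therefore needs no separate treatment in the forward step. Like any independent centered noise, it contributes only its variance.

### 3.1 Convergence of ProxSkip-VIP

**Theorem 3.1 (Zhang et al., 2024).** *Let Assumptions 2.1 and 2.2 hold. Choose $M>B/\rho$ and $\gamma>0$ with $2\gamma(A+MC)\le1$, and define*

$$
\tau\triangleq\min\left\{\gamma\mu,\ p^2,\ \rho-\frac BM\right\},\qquad
V_t\triangleq\|x_t-x^*\|^2+\frac{\gamma^2}{p^2}\|h_t-F(x^*)\|^2+M\gamma^2\sigma_t^2.
$$

*Then, for every $T\ge0$, Algorithm 1 satisfies*

$$
\mathbb E[V_T]\le(1-\tau)^TV_0+\frac{\gamma^2(D_1+MD_2)}{\tau}.
$$

For a random initialization, replace $V_0$ by $\mathbb E[V_0]$. The original statement also assumes that $x^*$ is unique, that $F$ is star-cocoercive, and that $\gamma\le1/\mu$. We omit these hypotheses because the proof does not use them.

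**Corollary 3.2 (Complexity).** *Let Assumptions 2.1 and 2.2 hold, and let $0<\epsilon\le V_0$. Set $M=2B/\rho$ and*

$$
K=\max\left\{\frac{2(A+MC)}\mu,\ \frac2\rho,\ \frac{2(D_1+MD_2)}{\mu^2\epsilon}\right\},\qquad \gamma=\frac1{\mu K},\qquad p=\frac1{\sqrt K}.
$$

*Then $\mathbb E[V_T]\le\epsilon$ after $T=\lceil K\ln(2V_0/\epsilon)\rceil$ iterations. The expected number of proximal calls is $\mathcal O(\sqrt K\ln(2V_0/\epsilon))$.*

### 3.2 Special Cases of the Analysis

Let $g(\cdot\,;\xi)$ be a random operator with mean $F$. Suppose that it satisfies expected cocoercivity (Loizou et al., 2021):

$$
\mathbb E_\xi\|g(x;\xi)-g(x^*;\xi)\|^2\le L_g\,G(x)\qquad\forall x\in\mathbb R^d. \tag{5}
$$

We may take $L_g\ge\mu$. Assume that $\sigma_*^2\triangleq\mathbb E_\xi\|g(x^*;\xi)-F(x^*)\|^2$ is finite, and let $\xi_t$ be a fresh sample at each iteration. Corollary 3.2 gives the rates of Zhang et al. (2024) for their three methods. The constants are checked in Appendix B.3.

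**(i) ProxSkip-SGDA.** For $g_t=g(x_t;\xi_t)$, we get $K=\max\{2L_g/\mu,\ 4\sigma_*^2/(\mu^2\epsilon)\}$.

**(ii) ProxSkip-GDA.** For $g_t=F(x_t)$, condition (5) is star-cocoercivity with constant $\ell=L_g$, and $K=2\ell/\mu$.

**(iii) ProxSkip-L-SVRGDA.** Let $g_t=g(x_t;\xi_t)-g(w_t;\xi_t)+F(w_t)$ with $w_0=x_0$. Set $w_{t+1}=x_t$ with probability $q$, and $w_{t+1}=w_t$ otherwise. The choice $q=\mu/(3L_g)$ gives $K=6L_g/\mu$.

## 4 Application to Federated Learning

Give each client a copy $x^{(i)}\in\mathbb R^{d'}$ of the variable, and put

$$
F(x)=\big(f_1(x^{(1)}),\dots,f_n(x^{(n)})\big),\qquad S=\{x:x^{(1)}=\dots=x^{(n)}\}.
$$

Let $R$ be zero on $S$ and $+\infty$ elsewhere. Its proximal operator averages the copies, so each proximal call is one communication round. All other operations are local. If $z^*$ solves (1) and $x^*=(z^*,\dots,z^*)$, then $F(x^*)\perp S$, and hence $x^*$ solves (2).

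**Corollary 4.1 (Communication complexity).** *Suppose that each client has an unbiased estimator $g_i(\cdot\,;\xi)$ of $f_i$, with finite variance at $z^*$, and that for all $z$,*

$$
\begin{aligned}
\mu\|z-z^*\|^2&\le\langle f_i(z)-f_i(z^*),z-z^*\rangle,\\
\mathbb E_\xi\|g_i(z;\xi)-g_i(z^*;\xi)\|^2&\le L_g\langle f_i(z)-f_i(z^*),z-z^*\rangle.
\end{aligned}
$$

*Then methods (i)–(iii), applied to the stacked estimator, reach $\mathbb E[V_T]\le\epsilon$ in $\mathcal O(\sqrt K\ln(2V_0/\epsilon))$ expected communication rounds, with $K$ as in Section 3.2.*

# Supplementary Material

Appendix A traces the ideas we use to their sources. Appendix B contains the proofs.

## A Further Related Work

**Analyses of ProxSkip.** The skipping mechanism and the first two terms of $V_t$ are due to Mishchenko et al. (2022). Malinovsky et al. (2022) added general estimators for minimization, using the same one-step lemma. The recent account of Malinovsky (2026) keeps the original two-lemma structure. Condat & Richtárik (2023) obtain the ProxSkip rate with exact gradients from a more general primal-dual analysis involving the conjugate of the regularizer. Hu & Huang (2023) use a different Lyapunov function to improve the rate for minimization when $p$ is small. We do not pursue that improvement.

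**Stochastic proximal point methods.** The closest argument to ours is the analysis of Point-SAGA (Defazio, 2016) by Condat & Richtárik (2024). They square the implicit proximal equation, bound the resulting inner product, and use that the control variates are centered. We borrow this pattern. Their functions are smooth, which lets them discard the negative squared mean in the variance formula. Here $R$ need not be smooth, and that squared mean supplies the rate $p^2$.

The connection between the algorithms is also known. Update (4) can be read as the stochastic decoupling method of Mishchenko & Richtárik (2019), with one of its two proximable terms equal to zero, and those authors also write their update implicitly. Condat et al. (2025) place that method, Point-SAGA and ProxSkip in one family. Our contribution is to use this connection to shorten the proof of Theorem 3.1.

**Stochastic estimators.** The treatment of $\sigma_t$ at the end of our proof is the standard one of Gorbunov et al. (2020) and Beznosikov et al. (2023), which Zhang et al. (2024) also use. The constants in Appendix B.3 are from Beznosikov et al. (2023).

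## B Proofs of Main Convergence Results

### B.1 Proof of Theorem 3.1

*Proof.* Put

$$
e_t=x_t-x^*,\qquad u_t=\frac\gamma p\big(h_t-F(x^*)\big),\qquad \delta_t=g_t-F(x^*).
$$

Line 1 of the algorithm gives $\widehat x_{t+1}-x^*=e_t-\gamma\delta_t+pu_t$. Lines 3 and 4 give $x_{t+1}-\widehat x_{t+1}=\theta_t(u_{t+1}-u_t)$. Their sum is the implicit form of (4):

$$
e_{t+1}-\theta_tu_{t+1}=e_t-\gamma\delta_t+(p-\theta_t)u_t. \tag{6}
$$

If $\theta_t=0$, then $u_{t+1}=u_t$. If $\theta_t=1$, line 4 identifies $h_{t+1}$ with the vector $(y-v)/\alpha$ of (3) for the proximal step in line 3. Hence

$$
\langle h_{t+1},e_{t+1}\rangle\overset{(3)}{\le}R(x^*)-R(x_{t+1})\overset{(2)}{\le}\langle F(x^*),e_{t+1}\rangle, \tag{7}
$$

that is, $\langle u_{t+1},e_{t+1}\rangle\le0$. In either case, squaring (6) gives

$$
\|e_{t+1}\|^2+\|u_{t+1}\|^2\le\|e_t-\gamma\delta_t+(p-\theta_t)u_t\|^2+(1-\theta_t)\|u_t\|^2. \tag{8}
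$$

The variable $p-\theta_t$ has mean zero and variance $p(1-p)$, and it is independent of the history and $\delta_t$. Also, $\mathbb E_t\langle\delta_t,e_t\rangle=G(x_t)$. The conditional expectation of the right side of (8) is therefore

$$
\|e_t\|^2-2\gamma G(x_t)+\gamma^2\mathbb E_t\|\delta_t\|^2+\underbrace{\big(p(1-p)+1-p\big)}_{=\,1-p^2}\|u_t\|^2.
$$

Add $M\gamma^2\mathbb E_t[\sigma_{t+1}^2]$ and apply Assumption 2.2:

$$
\begin{aligned}
\mathbb E_t[V_{t+1}]
&\le\|e_t\|^2-2\gamma\big(1-\gamma(A+MC)\big)G(x_t)+(1-p^2)\|u_t\|^2\\
&\qquad+\Big(1-\rho+\frac BM\Big)M\gamma^2\sigma_t^2+\gamma^2(D_1+MD_2)\\
&\le(1-\tau)V_t+\gamma^2(D_1+MD_2).
\end{aligned}
$$

The last inequality uses $2(1-\gamma(A+MC))\ge1$ and $G(x_t)\ge\mu\|e_t\|^2$. Since $0<\tau\le p^2\le1$, taking total expectations and iterating, with $\sum_{k=0}^{T-1}(1-\tau)^k\le1/\tau$, proves the theorem. ∎

### B.2 Proof of Corollary 3.2

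*Proof.* Suppose first that $B>0$. The definition of $K$ gives $2\gamma(A+MC)\le1$ and $\rho-B/M=\rho/2\ge1/K$. Theorem 3.1 thus applies with $\tau=1/K$, and

$$
\mathbb E[V_T]\le \exp(-T/K)\,V_0+\frac{D_1+MD_2}{\mu^2K}\le\frac\epsilon2+\frac\epsilon2.
$$

If $B=0$, Assumption 2.2 remains true after setting $\sigma_t\equiv0$ and $C=D_2=0$. Theorem 3.1 with any positive weight in place of $M$ then gives the same bound. In both cases, the expected number of proximal calls is $pT=T/\sqrt K$. ∎

### B.3 Special Cases and Proof of Corollary 4.1

**Methods (i) and (ii).** Condition (5) and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ give

$$
\mathbb E_t\|g_t-F(x^*)\|^2\le2L_gG(x_t)+2\sigma_*^2.
$$

We can thus take $A=L_g$, $D_1=2\sigma_*^2$, $\rho=1$, $B=C=D_2=0$ and $\sigma_t\equiv0$. In (ii), $\sigma_*=0$.

**Method (iii).** Put $Y_t=g(w_t;\xi_t)-g(x^*;\xi_t)$ and $\sigma_t^2=\mathbb E_t\|Y_t\|^2$. Then

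$$
g_t-F(x^*)=\big(g(x_t;\xi_t)-g(x^*;\xi_t)\big)-\big(Y_t-\mathbb E_tY_t\big).
$$

The variance of $Y_t$ is at most $\sigma_t^2$. Condition (5) and the update of $w_t$ therefore give

$$
\mathbb E_t\|g_t-F(x^*)\|^2\le2L_gG(x_t)+2\sigma_t^2,\qquad
\mathbb E_t[\sigma_{t+1}^2]\le qL_gG(x_t)+(1-q)\sigma_t^2.
$$

So $A=L_g$, $B=2$, $C=qL_g/2$, $\rho=q$ and $D_1=D_2=0$. With $M=4/q$, we get $A+MC=3L_g$.

Substituting these constants into Corollary 3.2 gives the values of $K$ in Section 3.2.

*Proof of Corollary 4.1.* Summing the two hypotheses over the clients gives Assumption 2.1 and condition (5) for the stacked operator and estimator. Section 3.2 then applies, and each proximal call is one communication round. ∎

### B.4 Further Comparison with Firm Nonexpansiveness

This subsection is not needed for the proofs above. Inequality (7) is our only use of $R$, and it amounts to firm nonexpansiveness of the proximal operator at one pair of points. Every proof must contain this fact in some form, because Theorem 3.1 implies it.

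To see this, write $P=\operatorname{prox}_R$, and fix $y,y^*\in\mathbb R^d$ and $\mu\in(0,1)$. Take

$$
x^*=P(y^*),\qquad F(x)=x^*-y^*+\mu(x-x^*),\qquad x_0=x^*+\frac{y-y^*}{1-\mu},\qquad h_0=F(x^*).
$$

By (3), $x^*$ solves (2). For $g_t=F(x_t)$, Assumption 2.2 holds with $A=\mu/2$, $\rho=1$ and all other quantities zero. With $\gamma=p=1$, we have $\tau=\mu$, $x_1=P(y)$ and $h_1=P(y)-y$. The theorem at $T=1$ reads

$$
\|P(y)-P(y^*)\|^2+\big\|(y-P(y))-(y^*-P(y^*))\big\|^2\le\frac{\|y-y^*\|^2}{1-\mu}.
$$

Letting $\mu\downarrow0$ gives firm nonexpansiveness. Beyond this fact and the standard SGDA estimate, the proof in Appendix B.1 uses only identity (6) and the mean and variance of the coin.
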